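\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Service Rates Certified by Designs and Binary Design Codes with Prescribed Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the minimum-weight dual codewords of a systematic binary code form a 2-design, every data object has maximal service rate $1+(n-1)/(d^\perp-1)$. For Hamming codes this rate is 3 at every length. We determine which other rates arise in this way. The only values up to 3 are 2 and 3, attained only by single parity-check codes and Hamming codes. Every rational number above 3 is attained, at every sufficiently large length that satisfies the obvious congruence. This follows from an existence theorem with no arithmetic conditions. Fix $t\ge2$ and $\varepsilon>0$. For all large $n$ and all $w$ between $\varepsilon n$ and $(1/2-\varepsilon)n$, there is a binary linear code of length $n$ and minimum distance $w$ whose minimum-weight codewords form a $t$-design. Its dimension can be prescribed anywhere from $(\log n)^{O(\log\log n)}$ up to the Gilbert--Varshamov bound. The proof is probabilistic.
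\end{abstract}

\section{Introduction}
The service rate region (SRR) of a coded storage system is the set of request rates that its servers can sustain~\cite{Aktas}. Even its axis intercepts, the maximal rates of the individual objects, are difficult to compute. Ly and Soljanin~\cite{LS} found a condition that determines them: in a systematic binary code whose minimum-weight dual codewords form a 2-design, all objects have maximal rate $1+(n-1)/(d^\perp-1)$. They deduced that Hamming codes have rate 3, however many servers are used. Later work applied the criterion to difference-set codes~\cite{CYB} and used designs of higher strength to treat several objects at once~\cite{YCB}.

These papers begin with a code and compute its rate. We begin with the rate and ask whether a code exists. For example, is there an analogue of the Hamming family with rate exactly 4? Its dual codes would need length $3d^\perp-2$ and a 2-design at minimum weight.

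Designs in codes are usually obtained from the Assmus--Mattson theorem~\cite{AM}, from a large automorphism group, or from computations in a specific algebraic family; see~\cite{DT}. Examples of high strength include near-MDS codes over growing fields that hold 4-designs~\cite{TD,BK} and additive codes that hold 5-designs~\cite{Add}. In such constructions the family dictates the length and the distance. General existence theorems for designs~\cite{Keevash,KLP} allow the parameters to be chosen, but they do not control the binary span of the blocks. That control is the main difficulty here. A nontrivial 2-design has at least $n$ blocks, and no nonzero sum of them may be lighter than a block.

We show that the length, the minimum distance in the linear range, and the dimension can all be prescribed. To our knowledge, this is new already for 2-designs. It yields the complete list of rates that the criterion of~\cite{LS} certifies.

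Section~II states the problem and summarizes the results. Section~III constructs fractional designs whose blocks are described by low-degree polynomials. Section~IV turns them into the minimum-weight codewords of a linear code. Section~V returns to service rates, and Section~VI concludes.

\section{Problem Statement}
We first fix notation and recall two known estimates. We then define the codes of interest and list our results.

\subsection{Preliminaries and Notation}
All codes are binary and linear. We write $[n]=\{1,\dots,n\}$, take logarithms to base 2, and denote the binary entropy function by $H$. The \emph{degree} of a function $h:\F_2^s\to\F_2$ is that of its multilinear polynomial, with $\deg 0=-1$. Its \emph{bias} is the average of $(-1)^h$. We identify a set with its indicator function. A nonconstant function of degree at most $m$ takes each value on at least a $2^{-m}$ fraction of its domain~\cite[Ch.~13]{MS}.

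A nonempty family of $w$-subsets (\emph{blocks}) of a finite set, with $w\ge t$, is a \emph{$t$-design} if all $t$-subsets lie in equally many blocks. Let $U$ be a uniformly random $w$-subset. A random $w$-subset $B$ is a \emph{fractional $\tau$-design with error $\xi$} if
\[
|\Pr(Y\subseteq B)-\Pr(Y\subseteq U)|\le\xi\quad\text{whenever }|Y|\le\tau .
\]
It is \emph{exact} if $\xi=0$. Exactness need only be checked for $|Y|=\tau$.

\begin{lemma}[{\cite{Wilson,LY,FKMW}}]\label{lem:slice}
For every $\tau\ge1$ and $\varepsilon>0$ there is $K\ge1$ with the following property. Let $q$ be large, let $\varepsilon q\le w\le q/2$, and let $U$ be a uniform $w$-subset of $[q]$. Every real function $F(A)=\sum_{|Y|=\tau}c_Y\mathbf 1[Y\subseteq A]$ satisfies
\[
\sum_Yc_Y^2\le K\,\E F(U)^2,\qquad \E F(U)^4\le K\bigl(\E F(U)^2\bigr)^2 .
\]
\end{lemma}
The first bound holds because the matrix $(\Pr(Y\cup Y'\subseteq U))_{Y,Y'}$ has least eigenvalue $\binom{q-2\tau}{w-\tau}/\binom qw$~\cite{Wilson}. The second is hypercontractivity on the slice, a consequence of the logarithmic Sobolev inequality of Lee and Yau~\cite{LY}; see~\cite{FKMW}.

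\subsection{Service Rates and Design Codes}
A generator matrix $\boldsymbol G$ of an $[n,k]$ code $\mathcal C$, with $1\le k<n$, stores $k$ objects on $n$ servers of unit capacity. A set of servers is a \emph{recovery set} for object $\ell$ if the span of its columns contains $\boldsymbol e_\ell$. A demand vector $\boldsymbol\lambda\in\mathbb R_{\ge0}^k$ is \emph{achievable} if each $\lambda_\ell$ can be divided among recovery sets for $\ell$ so that no server has load above 1. Let $\lambda_\ell^{\max}$ be the largest achievable value of $\lambda_\ell$. We always take $\boldsymbol G$ to be systematic, and write $d^\perp$ for the minimum distance of $\mathcal C^\perp$.

For $t\ge2$, call $\mathcal C$ a \emph{design code of strength $t$} if the supports of all the weight-$d^\perp$ codewords of $\mathcal C^\perp$ form a $t$-design. Such a code also has strength 2, and we then simply say \emph{design code}.

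\begin{proposition}[{\cite[Cor.~1]{LS}}]\label{prop:LS}
In a design code, every object $\ell$ satisfies
\[
\lambda_\ell^{\max}=\lambda(\mathcal C):=1+\frac{n-1}{d^\perp-1}.
\]
\end{proposition}
Our problem is to find the possible values of $\lambda(\mathcal C)$, and the large lengths at which each value occurs.

\subsection{Summary of Contributions}
\begin{enumerate}
\item For fixed $t$ and $\varepsilon$ and all large $n$, design codes of strength $t$ exist with every dual distance $w\in[\varepsilon n,(1/2-\varepsilon)n]$ and every redundancy between $(\log n)^{C\log\log n}$ and $n(1-H(w/n))$, where $C=C(t,\varepsilon)$ (Theorem~\ref{thm:main}).
\item The values of $\lambda(\mathcal C)$ are exactly 2 and the rationals that are at least 3. We identify the codes with $\lambda(\mathcal C)\le3$. For each larger value, we determine all sufficiently large lengths at which it occurs (Theorem~\ref{thm:rates}).
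\item For the codes in the first item, one inequality describes all achievable demands that involve fewer than $t$ objects (Corollary~\ref{cor:region}).
\end{enumerate}

\section{Fractional Designs with Low-Degree Blocks}
Throughout Sections III and IV, fix $t\ge2$ and $0<\varepsilon\le1/4$. Implied constants may depend on $t$, $\varepsilon$ and, where it appears, $\tau$.

\subsection{From Approximate to Exact Designs}
An accurate approximate design can be reweighted to an exact one, even after a few of its blocks are discarded. The separation argument below follows Alon and Lovett~\cite{AL}. Austrin and H\aa stad~\cite{AH} used hypercontractivity in the same way on product spaces.

\begin{lemma}\label{lem:reweight}
For every $\tau$ there is $\eta=\eta(\tau,\varepsilon)>0$ such that the following holds for large $q$ and $\varepsilon q\le w\le q/2$. Let $B$ be a fractional $4\tau$-design on $q$ points with block size $w$ and error $q^{-3\tau}$. Every family $\mathcal F$ of $w$-sets with $\Pr(B\in\mathcal F)\ge1-\eta$ supports an exact fractional $\tau$-design.
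\end{lemma}
\begin{proof}
Suppose not. A separating hyperplane gives a function $F$ as in Lemma~\ref{lem:slice} with $F(A)>\E F(U)$ for all $A\in\mathcal F$. Constant functions on $w$-sets have the same form, so we may assume $\E F(U)=0$ and $\E F(U)^2=1$. Then $\sum|c_Y|\le\sqrt{Kq^\tau}$. Hence the first four moments of $Z=F(B)$ differ from those of $F(U)$ by at most $K^2q^{-\tau}$, and
\[
\E Z=o(1),\quad \E Z^2=1+o(1),\quad \E Z^4\le K+o(1).
\]
H\"older's inequality gives $\E|Z|\ge K^{-1/2}-o(1)$, so $\E\max\{-Z,0\}\ge\frac12K^{-1/2}-o(1)$. By Cauchy--Schwarz, $\Pr(Z<0)\ge1/(4K)-o(1)$. Since $F>0$ on $\mathcal F$, this is a contradiction for $\eta=1/(5K)$.
\end{proof}

\subsection{Designs on a Binary Vector Space}
Call $w$ \emph{admissible} for $\F_2^s$ if it is a multiple of $2^{\lceil s/4\rceil}$ and $\varepsilon2^{s-1}\le w\le2^{s-1}$.

\begin{lemma}\label{lem:cell}
Fix $\tau$. For large even $s$ and every admissible $w$, there is an exact fractional $\tau$-design on $\F_2^s$ whose blocks have size $w$ and degree $O(\log s)$. Its distribution is invariant under $\mathrm{GL}(s,2)$.
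\end{lemma}
\begin{proof}
\textbf{Step 1: One block of size $w$.}
Put $c=\lceil\log(s/\varepsilon)\rceil$ and $m=\lfloor3s/4\rfloor-c$. For $i\in[m]$, divide $i$ variables into $\lceil i/3\rceil$ groups of size at most 3. Multiply the logical OR of each group by a new variable, and add these products. The resulting function $g_i$ vanishes if the $i$ variables are all zero, and is otherwise balanced in the new variables. So it has bias $2^{-i}$. It has degree at most 4 and uses at most $m+\lceil m/3\rceil\le s-c$ variables.

The required bias $b=1-w/2^{s-1}$ lies in $[0,1-\varepsilon]$ and is a multiple of $2^{-m-c}$. Write $2^cb=a+\sum_{i\in I}2^{-i}$ with $a$ a nonnegative integer and $I\subseteq[m]$. Then $a+|I|\le(1-\varepsilon)2^c+s\le2^c$. The first $c$ coordinates divide $\F_2^s$ into $2^c$ subcubes. Let $g$ be zero on $a$ of them, equal to $g_i$ on one subcube for each $i\in I$, and equal to a nonzero linear function of the last $s-c$ coordinates on the others. Then $g$ has weight $w$ and degree at most $c+4$.

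\textbf{Step 2: Random permutations of bounded degree.}
We use a Feistel network~\cite{LR} and reduce its error by composition, as in~\cite{KNR}. Let $q=2^s$ and identify $\F_2^s$ with $\F_{\sqrt q}^2$. Apply in turn
\[
x\leftarrow x+R_1(y),\quad y\leftarrow y+R_2(x),\quad x\leftarrow x+R_3(y),
\]
where the $R_i$ are independent uniform polynomials over $\F_{\sqrt q}$ of degree less than $4\tau$. Each step is a permutation whose binary coordinates have degree at most $4\tau$.

Follow $4\tau$ distinct points. After the first step, their $x$-coordinates are distinct except with probability $O(q^{-1/2})$. If they are, the second step makes the $y$-coordinates independent and uniform. If those are distinct, the third step does the same for the $x$-coordinates. The transition matrix on tuples of distinct points is therefore $\Pi+\Xi$, where $\Pi$ has uniform rows and each row of $\Xi$ has $\ell_1$-norm $O(q^{-1/2})$. This matrix is doubly stochastic, so $\Pi\Xi=\Xi\Pi=0$.

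Let $\pi$ be a composition of $7\tau$ independent networks. Its transition matrix is $\Pi+\Xi^{7\tau}$, and its coordinates have bounded degree. Thus $g\circ\pi$ has degree $O(\log s)$ and is a fractional $4\tau$-design with error $O(q^{-7\tau/2})\le q^{-3\tau}$. Apply Lemma~\ref{lem:reweight}, with $\varepsilon/2$ in place of $\varepsilon$, to its support. Finally, compose the resulting random block with a uniform element of $\mathrm{GL}(s,2)$.
\end{proof}

\subsection{Designs on Any Number of Points}
Now let $n$ be large and $\varepsilon n\le w\le(1/2-\varepsilon)n$. Put
\[
p=w/n,\quad \beta=1-2p,\quad \delta=\varepsilon/8,\quad \gamma=(\beta+\delta)^2+\delta .
\]
Since $\beta-\beta^2\ge2\varepsilon(1-2\varepsilon)\ge8\delta$, we have
\begin{equation}\label{eq:gamma}
\gamma\le\beta^2+3\delta\le\beta-5\delta .
\end{equation}

Let $j_0=\lceil3\log\log n\rceil$, and write $\lfloor n/4^{j_0}\rfloor-1$ in base 4 using the digits $1,2,3,4$. This partitions $[n]$ into a set $X_0$ with $4^{j_0}\le|X_0|<2\cdot4^{j_0}$ and $O(\log n)$ \emph{cells} $X_1,X_2,\dots$ of nondecreasing size. Each size $4^j$, from $4^{j_0}$ up to the largest, occurs between one and four times. In particular,
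\begin{equation}\label{eq:chain}
|X_{i-1}|\ge|X_i|/4\qquad(i\ge1).
\end{equation}
Identify a cell of size $4^j$ with the pairs $(u,y)\in\F_2^j\times\F_2^j$. Its points with a given $u$ form a \emph{row}. A cell is \emph{large} if it has at least $\sqrt n$ points. Only $O(\sqrt n)$ points lie outside the large cells.

Let $D_0=\lceil C_0\log\log n\rceil$, where $C_0$ is chosen so that $D_0$ bounds the degrees in Lemma~\ref{lem:cell} for $\tau=4t$ in every cell. Call a $w$-subset of $[n]$ \emph{good} if its restriction $h$ to each cell satisfies the following conditions:
\begin{enumerate}
\item[(a)] $1\le\deg h\le D_0$;
\item[(b)] if the cell is large, $h$ has a monomial of degree $\deg h$ that involves only $y$-variables;
\item[(c)] if the cell is large, the bias of $h$ on each row has absolute value at most $\beta+\delta$.
\end{enumerate}

\begin{lemma}\label{lem:good}
The good sets support an exact fractional $t$-design.
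\end{lemma}
\begin{proof}
\textbf{Step 1: Making all cell counts admissible.}
For $|X_i|=4^j$, $i\ge1$, put $Q_i=2^{\lceil j/2\rceil}$, and let $Q=\prod_iQ_i=e^{O(\log^2n)}$. Let $U$ be a uniform $w$-subset of $[n]$. Let $\mathcal E$ be the event that $|U\cap X_i|$ is admissible for every $i\ge1$. We claim that for $|Y|\le4t$,
\begin{equation}\label{eq:cond}
\bigl|Q\Pr(\mathcal E\mid Y\subseteq U)-1\bigr|\le e^{-\Omega(\log^3n)}.
\end{equation}

Let $R$ contain $Y$, and contain each other point independently with probability $p$. Then $\Pr(|R|=w)=\Omega(n^{-1/2})$. Given this event, $R$ is distributed as $U$ given $Y\subseteq U$. Write $\mathrm e(\theta)=e^{2\pi\sqrt{-1}\theta}$. By Fourier inversion, the probability that $|R|=w$ and that $Q_i$ divides $|R\cap X_i|$ for all $i\ge1$ equals
\[
\frac1Q\sum_{\boldsymbol\omega}\int_0^1\mathrm e(-\theta w)\prod_{i\ge0}\E\,\mathrm e\bigl((\theta+\omega_i)|R\cap X_i|\bigr)\,d\theta .
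\]
Here $\omega_0=0$, and each other $\omega_i$ runs over the multiples of $1/Q_i$ in $[0,1)$. The integral for $\boldsymbol\omega=\boldsymbol0$ is $\Pr(|R|=w)$.

For $\boldsymbol\omega\ne\boldsymbol0$, take the least $i$ with $\omega_i\ne0$. One of $\theta+\omega_{i-1}$ and $\theta+\omega_i$ is at distance at least $1/(2Q_i)$ from the integers. By~\eqref{eq:chain}, the corresponding factor has modulus at most $\exp(-\Omega(|X_i|/Q_i^2))$. Moreover, $|X_i|/Q_i^2\ge2^{j_0-1}\ge\frac12\log^3n$. There are fewer than $Q$ such integrals, so their total is $e^{-\Omega(\log^3n)}$ in modulus. Finally, by Hoeffding's inequality, some $|R\cap X_i|$ lies outside the admissible interval with probability only $e^{-\Omega(\log^6n)}$. This proves~\eqref{eq:cond}.

By~\eqref{eq:cond} and Bayes' rule, $U$ conditioned on $\mathcal E$ is a fractional $4t$-design with error at most $n^{-3t}$.

\textbf{Step 2: Filling the cells.}
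Draw $U$ conditioned on $\mathcal E$. Independently in each cell, replace $U\cap X_i$ by a block of the same size drawn from Lemma~\ref{lem:cell} with $\tau=4t$. Call the result $B$. Given their sizes, the sets $U\cap X_i$, $i\ge0$, were independent and uniform. So the replacement preserves the probability of containing any set of at most $4t$ points. By Lemma~\ref{lem:reweight}, it remains to show that $B$ is good with probability $1-o(1)$. Condition (a) always holds.

\textbf{Step 3: Conditions (b) and (c).}
Fix a large cell of size $4^j$, so that $j\ge\frac14\log n$. The density of $B$ in this cell is within $\delta/4$ of $p$, except with probability $O(Q)e^{-\Omega(\sqrt n)}$. Given the cell count, the count in a row has the first four moments of a hypergeometric variable with $2^j$ draws. Its fourth central moment is thus $O(4^j)$. By Markov's inequality and a union bound, all $2^j$ row densities are within $\delta/4$ of the cell density, except with probability $O(2^{-j})$. This gives (c).

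Condition (b) says that $h$ keeps its degree on the subspace $u=0$. By linear invariance, we may instead fix $h$, of degree $e\le D_0$, and choose a uniform $j$-dimensional subspace. Take $j$ independent uniform vectors of $\F_2^{2j}$. They are linearly independent except with probability $2^{-j}$, and then their span is uniform.

For any nonconstant $g$, the directions $z$ for which the derivative $g(x+z)+g(x)$ has degree less than $\deg g-1$ form a proper subspace. Divide the $j$ vectors into $e$ batches of size at least $\lfloor j/D_0\rfloor$. Except with probability $D_02^{-\lfloor j/D_0\rfloor}$, we can choose one direction from each batch in turn so that the $e$-fold derivative of $h$ is 1. Then $h$ has degree $e$ on the span.

All these failure probabilities are $o(1/\log n)$, so a union bound over the cells finishes the proof.
\end{proof}

\section{From Fractional Designs to Linear Codes}
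We now replace the real weights in Lemma~\ref{lem:good} by families of distinct blocks. Each family is indexed by a vector space and depends on its index through polynomials of low degree. This keeps the binary span small enough for a union bound over all its codewords.

\subsection{The Construction}
Let $\mathcal A_j$ be the group of maps $z\mapsto Az+b$ on $\F_2^j$, with $A$ lower triangular and with ones on the diagonal. An element is specified by $j(j+1)/2$ \emph{free bits}. Let $\Gamma$ be the group of permutations of $[n]$ that fix $X_0$ pointwise and act on each cell by
\begin{equation}\label{eq:wreath}
(u,y)\mapsto(\alpha(u),\alpha_u(y)),\qquad \alpha,\alpha_u\in\mathcal A_j .
\end{equation}
The maps are chosen separately for each cell and row. We use the orbit equations of Kramer and Mesner~\cite{KM} for this group.

\begin{lemma}\label{lem:few}
There are good sets $B_1,\dots,B_N$, not necessarily distinct, and integers $m_1,\dots,m_N\ge0$ such that
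\[
\sum_{\nu=1}^N2^{m_\nu}\Pr_{\sigma\in\Gamma}\bigl(\sigma(Y)\subseteq B_\nu\bigr)
\]
has the same value $\Delta>0$ for all $t$-sets $Y$. The numbers $N$ and $m_\nu$ are at most $(\log n)^{O(1)}$.
\end{lemma}
\begin{proof}
Write a tuple of at most $t$ vectors of $\F_2^j$ as the columns of a matrix. An element of $\mathcal A_j$ can clear every matrix row that is spanned by the earlier ones, leaving at most $t$ nonzero rows. So $\mathcal A_j$ has $j^{O(1)}$ orbits on such tuples. Within a cell, the orbit of a tuple under~\eqref{eq:wreath} is determined by the orbit of its $u$-parts and the orbits of its $y$-parts in each row. There are $O(\log n)$ cells, and $|X_0|=O(\log^6n)$. Hence $\Gamma$ has $L=(\log n)^{O(1)}$ orbits on $t$-sets.

Let $n_O(B)$ count the members of an orbit $O$ that are contained in $B$. By Lemma~\ref{lem:good}, the $L$ equations
\[
\sum_{B\text{ good}}z_B\,n_O(B)=|O|
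\]
have a nonnegative solution. A basic feasible solution has at most $L$ nonzero entries. By Cramer's rule, these entries have a common denominator $\Delta$ and numerators at most $L!\,n^{tL}$. Expand each numerator in binary, and list one pair $(B_\nu,m_\nu)$ for each nonzero digit. The claim follows because $\Pr(\sigma(Y)\subseteq B)=n_O(B)/|O|$ for $Y\in O$.
\end{proof}

Set
\[
D=D_0+\lceil2D_0/\delta\rceil,\qquad M=\lceil t\,2^{D+2}\log^2n\rceil,
\]
so that $D=O(\log\log n)$ and $M=(\log n)^{O(1)}$. Let $V_\nu=\F_2^{M+m_\nu}$. Write $\mathcal P_m(V_\nu)$ for the space of functions on $V_\nu$ of degree at most $m$. A \emph{random affine function} is a uniform element of $\mathcal P_1(V_\nu)$. A \emph{random label} is a map $V_\nu\to\mathcal A_j$ whose free bits are independent random affine functions.

For each $\nu$ and each cell, let $h$ be the restriction of $B_\nu$ to the cell. Make the following choices, all independently.
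\begin{itemize}
\item Choose one random label for the cell.
\item For each row, take a complete binary decision tree of depth $D-\deg h$. Put a random affine function at each internal node and a random label at each leaf.
\end{itemize}
Each $v\in V_\nu$ now defines an element $\sigma_{\nu,v}\in\Gamma$. In~\eqref{eq:wreath}, let $\alpha$ be the cell label evaluated at $v$. To obtain $\alpha_u$, descend the tree of row $u$ according to the values at $v$ of the node functions, and evaluate the leaf label at $v$. For $x\in[n]$, define
\[
P_{\nu,x}(v)=\mathbf 1\bigl[\sigma_{\nu,v}(x)\in B_\nu\bigr].
\]
For $x\in X_0$, this function is constant. For $x$ in a cell, each leaf contributes $h$ composed with an affine map of $v$, multiplied by $D-\deg h$ affine factors. Hence $P_{\nu,x}\in\mathcal P_D(V_\nu)$.

For a tuple $\boldsymbol T=(T_1,\dots,T_N)$ of linear functionals $T_\nu:\mathcal P_D(V_\nu)\to\F_2$, define a word $\boldsymbol c(\boldsymbol T)\in\F_2^n$ by
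\begin{equation}\label{eq:word}
c_x(\boldsymbol T)=\sum_{\nu=1}^NT_\nu(P_{\nu,x}).
\end{equation}
These words form a linear code $\mathcal D$. The space of tuples has dimension
\begin{equation}\label{eq:dim}
r_0\le\sum_\nu(M+m_\nu+1)^D=(\log n)^{O(\log\log n)}.
\end{equation}

\subsection{Excluding Other Light Codewords}
Call a functional a \emph{point} if it is evaluation at some $v$, and \emph{generic} if it is neither zero nor a point. Points will produce the blocks. The decision trees force every generic functional to produce a heavier word.

\begin{lemma}\label{lem:gap}
Fix $\nu$ and a coordinate $x$ in a large cell, and condition on the cell label. For a nonzero functional $T$ on $\mathcal P_D(V_\nu)$,
\[
\bigl|\E(-1)^{T(P_{\nu,x})}\bigr|\le
\begin{cases}\beta+\delta&\text{if $T$ is a point},\\ \gamma&\text{if $T$ is generic}.\end{cases}
\]
\end{lemma}
\begin{proof}
Write $x=(u,y)$, $e=\deg h$ and $\mathcal P_m=\mathcal P_m(V_\nu)$. At a leaf, the function of $v$ being computed is
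\[
P^{(e)}=h(a_1,\dots,a_j,f_1,\dots,f_j).
\]
The $a_i$ are fixed affine functions, given by the cell label applied to $u$. The $f_i$ are the coordinates of the leaf label applied to $y$. They are independent random affine functions, because the translation bits of the label are. A tree of depth $m-e>0$ computes
\begin{equation}\label{eq:rec}
P^{(m)}=fP'+(1+f)P'',
\end{equation}
where $f$ is a random affine function, $P'$ and $P''$ are copies of $P^{(m-1)}$, and all three are independent. Thus $P_{\nu,x}$ is distributed as $P^{(D)}$. For a functional $T$ on $\mathcal P_m$, put $\phi_m(T)=|\E(-1)^{T(P^{(m)})}|$.

For fixed $v$, the value $P^{(m)}(v)$ is the value of $h$ at a uniform point of one fixed row. By (c), $\phi_m(T)\le\beta+\delta$ for every point $T$ and every $m$.

\textbf{Step 1: Every nonzero $T$ has $\phi_{D_0}(T)\le1-2^{1-D_0}$.}
Expand $P^{(D_0)}$ as a multilinear expression in its node functions and its leaf functions $f_i$. Each term involves at most $D_0$ of these. By (b), one term is a product $g_1\cdots g_{D_0}$ with coefficient 1: take the node functions on a path, together with a monomial of degree $e$ in the functions at its leaf.

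Therefore $T(P^{(D_0)})$ has degree at most $D_0$ in the coefficient bits of the random affine functions. Its monomials that use one bit from each of $g_1,\dots,g_{D_0}$ add up to $T(g_1\cdots g_{D_0})$. This is not identically zero, since products of $D_0$ affine functions span $\mathcal P_{D_0}$. So $T(P^{(D_0)})$ takes each value with probability at least $2^{-D_0}$.

\textbf{Step 2: Each further level improves the bound.}
Let $m>D_0$, and suppose that $\phi_{m-1}\le b$ on generic functionals, where $\gamma\le b\le1$. We show that every generic $T$ on $\mathcal P_m$ satisfies
\begin{equation}\label{eq:step}
1-\phi_m(T)\ge(1+\delta/2)(1-b).
\end{equation}
For $f\in\mathcal P_1$, define a functional on $\mathcal P_{m-1}$ by $T_f(R)=T(fR)$. Then $T_f+T_{1+f}=T_1$, the restriction of $T$ to $\mathcal P_{m-1}$. By~\eqref{eq:rec},
\[
\phi_m(T)\le\E_f\bigl[\phi_{m-1}(T_f)\,\phi_{m-1}(T_{1+f})\bigr].
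\]
Say that $f$ \emph{splits} $T$ if both $T_f$ and $T_{1+f}$ are nonzero. In that case, the product in brackets is at most
\[
\max\{b,\beta+\delta\}^2\le b-\delta(1-b),
\]
because $b\ge\delta$ and $(\beta+\delta)^2=\gamma-\delta$. Let $\mathcal N=\{f:T_f=0\}$, a subspace of $\mathcal P_1$. If it has codimension $\rho$, then $f$ splits $T$ with probability at least $1-2^{1-\rho}$.

Suppose first that $T_1$ is generic, so $1\notin\mathcal N$. If $\rho=1$, then $\mathcal N$ consists of the affine functions that vanish at some $v$. In coordinates centered at $v$, the functional $T$ then vanishes on all nonconstant monomials, so it is zero or a point. Hence $\rho\ge2$, and $f$ splits $T$ with probability at least $1/2$. When it does not, one of $T_f,T_{1+f}$ equals $T_1$, and the product is at most $b$. This proves~\eqref{eq:step} in this case.

Otherwise, choose the origin so that $T_1$ is zero or evaluation at the origin. Then $T$ vanishes on the monomials of degrees $1,\dots,m-1$. Being generic, it equals 1 on some monomial $v^I=\prod_{i\in I}v_i$ with $|I|=m$. For $i,i'\in I$, we have $T(v_i\,v^{I\setminus\{i'\}})=1$ exactly when $i=i'$. So the functionals $T_{v_i}$, $i\in I$, are linearly independent, and $\rho\ge m$. It follows that
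\[
1-\phi_m(T)\ge(1-2^{1-m})(1+\delta)(1-b).
\]
This implies~\eqref{eq:step}, since $m>D_0$ and $n$ is large.

\textbf{Step 3: Iteration.}
Start with $b=1-2^{1-D_0}\ge\gamma$. Each level multiplies $1-b$ by $1+\delta/2$ until $b$ reaches $\gamma$, and the bound $\gamma$ then persists. Since $(1+\delta/2)^{D-D_0}\ge2^{D_0}$, this happens by level $D$.
\end{proof}

\subsection{The Existence Theorem}
\begin{theorem}\label{thm:main}
For every $t\ge2$ and $0<\varepsilon\le1/4$, there are constants $C$ and $n_0$ such that the following holds. Let $n\ge n_0$, and let $w$ and $r$ be integers with
\begin{gather*}
\varepsilon n\le w\le(1/2-\varepsilon)n,\\
(\log n)^{C\log\log n}\le r\le n\bigl(1-H(w/n)\bigr).
\end{gather*}
Then there is a binary linear $[n,r,w]$ code in which the supports of the minimum-weight codewords form a $t$-design. Its dual is an $[n,n-r]$ design code of strength $t$ with $d^\perp=w$.
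\end{theorem}
\begin{proof}
We show that the code $\mathcal D$ of~\eqref{eq:word} has the required distance and design with probability $1-o(1)$. We then adjust its dimension.

\textbf{Step 1: The minimum-weight codewords.}
Call $\boldsymbol T$ \emph{elementary} if one component $T_\nu$ is evaluation at some $v$ and the others are zero. Then $\boldsymbol c(\boldsymbol T)$ has support $\sigma_{\nu,v}^{-1}(B_\nu)$, and so has weight $w$.

Let $\boldsymbol T$ be nonzero and not elementary. Either it has a generic component, or at least two of its components are points. Condition on all cell labels. The summands in~\eqref{eq:word} are independent, so Lemma~\ref{lem:gap} gives $|\E(-1)^{c_x(\boldsymbol T)}|\le\gamma$ for every $x$ in a large cell. Hence
\[
S(\boldsymbol T)=\sum_{x\in[n]}(-1)^{c_x(\boldsymbol T)}
\]
has mean at most $\gamma n+O(\sqrt n)\le(\gamma+\delta)n$. Different rows contribute independently, and each has at most $\sqrt n$ points. By Hoeffding's inequality,
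\[
\Pr\bigl(S(\boldsymbol T)>(\gamma+2\delta)n\bigr)\le\exp(-\delta^2\sqrt n/2).
\]
By~\eqref{eq:dim}, there are only $2^{r_0}=2^{o(\sqrt n)}$ tuples. So, by~\eqref{eq:gamma}, with probability $1-o(1)$ all such $\boldsymbol T$ satisfy $S(\boldsymbol T)<\beta n$. Equivalently, their words have weight greater than $w$.

In this event the linear map $\boldsymbol T\mapsto\boldsymbol c(\boldsymbol T)$ is injective, and $\mathcal D$ is an $[n,r_0,w]$ code. Its minimum-weight supports are exactly the sets $\sigma_{\nu,v}^{-1}(B_\nu)$, and different pairs $(\nu,v)$ give different sets.

\textbf{Step 2: The design property.}
Fix $\nu$ and a $t$-set $Y$. The labels of the cells that meet $Y$ and the trees of the rows that meet $Y$ contain at most $t\,2^{D+1}\log^2n\le M/2$ random affine functions. Their linear parts are linearly independent except with probability $2^{-M/2}$. Since $Nn^t2^{-M/2}=o(1)$, we may assume that this holds for all $\nu$ and $Y$, together with the conclusion of Step~1.

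Fix such an outcome, and let $v$ be uniform in $V_\nu$. The values of these affine functions at $v$ are independent uniform bits. Hence the maps $\alpha$ and $\alpha_u$ that act on $Y$ are independent and uniform. So $\sigma_{\nu,v}(Y)$ is distributed as $\sigma(Y)$ for a uniform $\sigma\in\Gamma$. By Lemma~\ref{lem:few}, the number of minimum-weight supports that contain $Y$ is
\[
\sum_\nu2^{M+m_\nu}\Pr_{\sigma\in\Gamma}\bigl(\sigma(Y)\subseteq B_\nu\bigr)=2^M\Delta,
\]
which does not depend on $Y$.

\textbf{Step 3: The dimension.}
Choose $C$ so that $r_0\le(\log n)^{C\log\log n}$. A Hamming ball of radius $w$ has at most $2^{nH(w/n)}$ points. As long as the code has dimension less than $r$, the balls around its codewords therefore miss some vector. Adjoining that vector adds only codewords of weight greater than $w$. Repeat until the dimension is $r$.
\end{proof}

\begin{remark}
The theorem needs no divisibility conditions on $n$ and $w$ because the index $2^M\Delta$ of the design is not prescribed. The index and the threshold $n_0$ are very large, so the proof does not give codes of practical length.
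\end{remark}

\section{Application to Service Rates}
We first answer the question of Section~II, and then use designs of higher strength to serve several objects together.

\subsection{The Rates of Design Codes}
The value $\lambda(\mathcal C)=4$ requires $n=3d^\perp-2$. The $[7,3]$ Simplex code is a short example. Theorem~\ref{thm:main} provides one at every large length $n\equiv1\pmod3$. The same happens for every rational value above 3.

\begin{theorem}\label{thm:rates}
The set of values of $\lambda(\mathcal C)$ over all binary design codes is $\{2\}\cup\{\lambda\in\mathbb Q:\lambda\ge3\}$. More precisely:
\begin{enumerate}
\item $\lambda(\mathcal C)=2$ exactly for single parity-check codes, and $\lambda(\mathcal C)=3$ exactly for Hamming codes.
\item Let $\lambda=1+a/b>3$, with $a$ and $b$ coprime positive integers, and fix $t\ge2$. For all sufficiently large $n$, a design code of length $n$ and strength $t$ with $\lambda(\mathcal C)=\lambda$ exists if and only if $n\equiv1\pmod a$. It can be chosen with redundancy $n-k=(\log n)^{O(\log\log n)}$, where the constant depends on $\lambda$ and $t$.
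\end{enumerate}
\end{theorem}
\begin{proof}
The first part combines the classical bounds of Fisher and Plotkin. If $d^\perp=n$, then $\mathcal C$ is the single parity-check code and $\lambda(\mathcal C)=2$. Otherwise, Fisher's inequality shows that the design has at least $n$ blocks, so $|\mathcal C^\perp|\ge n+1$. Averaging the weights of the nonzero dual codewords gives
\[
d^\perp\le\frac n2\cdot\frac{|\mathcal C^\perp|}{|\mathcal C^\perp|-1}\le\frac{n+1}2 ,
\]
that is, $\lambda(\mathcal C)\ge3$. Equality forces $2^{n-k}=n+1$. Every point lies in a block, and any two points are separated by a block. So the $n$ columns of a parity-check matrix are nonzero and distinct. They are therefore all the nonzero vectors of $\F_2^{n-k}$, and $\mathcal C$ is a Hamming code. Conversely, Hamming codes are design codes with $\lambda(\mathcal C)=3$~\cite[Thm.~3]{LS}.

For the second part, $\lambda(\mathcal C)=\lambda$ means that $d^\perp=1+b(n-1)/a$. This is an integer exactly when $a$ divides $n-1$. Its ratio to $n$ tends to $b/a\in(0,1/2)$, so Theorem~\ref{thm:main} applies for all large such $n$.
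\end{proof}

\subsection{Several Objects at Once}
Yadav, Choudhary and Bhaintwal~\cite{YCB} showed that a design of strength $t$ determines the maximal total rate of any $t-1$ objects. A small extension of their allocation gives all achievable demands on these objects.

\begin{corollary}\label{cor:region}
Let $\mathcal C$ be a design code from Theorem~\ref{thm:main}. A demand vector with at most $t-1$ nonzero entries is achievable if and only if
\begin{equation}\label{eq:region}
\sum_\ell\Bigl(\min\{\lambda_\ell,1\}+(w-1)(\lambda_\ell-1)^+\Bigr)\le n,
\end{equation}
where $z^+=\max\{z,0\}$.
\end{corollary}
\begin{proof}
Necessity is the dual-distance bound of~\cite{ARS}: server $\ell$ alone serves at most one unit of demand for object $\ell$, and every other minimal recovery set has at least $w-1$ servers.

For sufficiency, let $I$ be the support of $\boldsymbol\lambda$. Serve $\min\{\lambda_\ell,1\}$ at server $\ell$, and let $E=\sum_\ell(\lambda_\ell-1)^+$ be the remaining demand. We may assume $E>0$. For $i\in I$, put $\theta_i=\min\{1,(1-\lambda_i)^+/E\}$. Divide the remaining demand for $\ell$ according to the following distribution. Choose $S\subseteq I$ containing $\ell$, and containing each other $i$ independently with probability $\theta_i$. Then choose a uniform block $A$ with $A\cap I=S$, and use the recovery set $A\setminus\{\ell\}$.

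Since $|I|<t\le\min\{w,n-w\}$, such blocks exist and cover the points outside $I$ equally often. Server $i\in I$ receives the additional load $E\theta_i\le(1-\lambda_i)^+$. If $E\le1$, no other server can be overloaded. If $E>1$, then $E\theta_i=(1-\lambda_i)^+$, and the total load outside $I$ is
\[
E(w-1)-\sum_{i\in I}(1-\lambda_i)^+\le n-|I|
\]
by~\eqref{eq:region}. This load is shared equally by $n-|I|$ servers.
\end{proof}

\section{Conclusion}
We determined the service rates that the 2-design criterion certifies for systematic binary codes. Rate 3 characterizes the Hamming codes, while each larger rational rate occurs at every large admissible length with $n^{o(1)}$ redundant servers. The underlying existence theorem shows that, for long codes with relative distance bounded away from $0$ and $1/2$, a $t$-design at minimum weight places no restriction on the length or the distance. We have not determined the least possible dimension in Theorem~\ref{thm:main}, and the ranges $w=o(n)$ and $w=n/2-o(n)$ are not covered.

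\end{document}
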